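\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{algorithm,algorithmic}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\YC}{Y^{\mathrm{CTR}}}
\newcommand{\YP}{Y^{\mathrm{PI}}}

\begin{document}
\allowdisplaybreaks

\title{\bf The Cost of Not Knowing Stability\\ in Brownian Reflection Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pang, Yao and Yin showed that the optimal reflecting level of a Brownian model can be learned with $O(\log T)$ regret when the drift is known to be negative, with a known margin. We show that this rate depends on knowing the sign. Let the holding cost have power growth, with exponent $m\geq1$ for backlog and $p\geq1$ for inventory. A policy whose regret is subpolynomial at one nonnegative drift then has regret at least of order $\log^{p+1}T$ at every negative drift. We determine the tradeoff between the two regrets up to an additive $O(\log^pT)$ and attain it with a certify-then-reflect algorithm that uses the horizon. For the absolute-value cost and volatility $\sigma$, the algorithm has bounded regret at each drift $\theta\geq0$, and regret at most $2\sigma^4|\theta|^{-3}(\log^2T+3\log T\log\log T)+O(\log T)$ at each $\theta<0$. Among policies with bounded regret at zero drift, the first term is optimal at every negative drift and the second is optimal on average over every compact interval of negative drifts. Every horizon-free policy has polynomial regret at some drift, and for exponential costs the absence of a prior bound forces exponential regret. The proofs treat each unit of control as a sequential test of stability.
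\end{abstract}

\section{Introduction}\label{sec:1}
In the Brownian model of a production-inventory system, the drift is the demand rate minus the production capacity, and the controller decides when to let the facility idle. If the drift is negative, the system is stable and the best long-run policy reflects the state at a fixed level \citep{YYY}. \citet{PYY} learn this level from data. Their adaptive-updating algorithms have regret $O(\log T)$, do not use the horizon $T$, and need no separate exploration. They do use a positive lower bound on $\gamma=-2\theta/\sigma^2$, where $\theta$ is the drift and $\sigma$ the volatility. Thus the manager does not know the demand rate, but is certain that it is below capacity.

We ask whether logarithmic regret survives without this certainty. The statistical problem does not change, since the controller sees the same input under every policy. What changes is the cost of a mistake. A stable system makes up for lost production quickly. An overloaded system never does, and each lost unit stays in the backlog until time $T$. The controller must therefore keep producing until the evidence for stability is very strong. If the system is in fact stable, this takes a time of order $\log T$, during which an inventory of order $\log T$ accumulates.

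Our main results measure this effect. Suppose that the cost $h$ grows with exponent $m\geq1$ on the backlog side and $p\geq 1$ on the inventory side (Assumption~\ref{ass:1}). Theorem~\ref{thm:lower} converts a regret guarantee at one nonnegative drift into a lower bound of order $\log^{p+1}T$ at all negative drifts. It applies to all admissible controls, including those that know $\sigma$ and $T$. Theorem~\ref{thm:upper} shows that the certify-then-reflect (CTR) algorithm matches it up to $O(\log^pT)$. For $h(z)=|z|$, CTR has bounded regret at each $\theta\geq0$, and its regret at each $\theta<0$ is at most
\begin{equation}\label{eq:abs}
\frac{2\sigma^4}{|\theta|^3}\left(\log^2T+3\log T\log\log T\right)+O(\log T).
\end{equation}
Among policies with bounded regret at $\theta=0$, the leading term cannot be lowered at any negative drift. The coefficient $3$ can be lowered to $2$ at countably many drifts chosen in advance. It cannot be lowered below $2$ at any drift, or below $3$ on average over an interval.

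The answer also depends on how much is known about the sign (Corollary~\ref{cor:constant}). Take $h(z)=z^2$ and require subpolynomial regret at every drift regarded as possible. The best regret at a given $\theta<0$ is then as follows.
\begin{center}
\begin{tabular}{l|ccc}
possible drifts & $(-\infty,0)$ & $(-\infty,0]$ & $\R$\\ \hline
regret & $O(\log T)$ & $(9+o(1))\,\sigma^6\theta^{-4}\log^3T$ & $(\tfrac{64}{3}+o(1))\,\sigma^6\theta^{-4}\log^3T$
\end{tabular}
\end{center}
So for power costs the margin in the prior bound can be removed, but admitting the single drift $0$ already destroys the logarithmic rate. Theorem~\ref{thm:impossible} gives two further limits. Once a nonnegative drift is possible, no horizon-free policy has subpolynomial regret at every drift. For the exponential cost considered by \citet{PYY}, even knowing that $\theta<0$ does not prevent exponential regret.

The analysis splits a control into infinitesimal units, each released at a stopping time. Under a nonnegative drift, releasing a unit early costs a power of $T$, and we find the exponent (Lemma~\ref{lem:price}). A regret guarantee at that drift therefore bounds the total error probability of a continuum of sequential tests. Under a negative drift, the regret is essentially the cost of waiting for these tests to end. The second term in \eqref{eq:abs} has two sources: the error budget is shared by order $\log T$ units, and the tests must work for an unknown alternative.

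\subsection{Literature Review}\label{sec:1.1}
The closest work is \citet{PYY}, from which we take the model and the doubling scheme used in Lemma~\ref{lem:learner}. That paper proves upper bounds only. \citet{ACKLP} obtain logarithmic regret for a drift-rate control problem, also with known signs and a prior bound. \citet{CST} learn reflecting boundaries nonparametrically for diffusions that are assumed to be ergodic. \citet{FFR} study a Bayesian inventory problem with unknown trend, where the control acts in both directions. For queues, \citet{FLW} bound the transient cost of learning and discuss how to test whether a system can be stabilized. We know of no earlier result on the regret caused by unknown stability in reflection control.

Irreversible decisions are known to increase regret in other models. \citet{Chen} shows this for bandits with monotone arm sequences. \citet{JLR} show that a markdown constraint raises the minimax regret of certain parametric pricing problems from order $\log T$ to order $\log^2T$, and our algorithm follows their principle of acting conservatively. \citet{Sal} derives linear regret from safety constraints. In the first two papers the decision variable itself must be monotone, and the results concern minimax orders. Here the reflecting level may move freely, the power of the logarithm depends on the cost, and we obtain the constant at each drift and the next term.

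Our tools are classical. The link between singular control and optimal stopping is due to \citet{BC} and \citet{KS}, and the decomposition of a control into stopping times appears in \citet{EK}. The change of measure under a guarantee at an alternative parameter follows \citet{LR}. Mixture likelihood ratios for one-sided tests are developed in \citet{RS}. For a single test, the $\frac12\log\log$ price of an unknown alternative was found by \citet{PS} and shown to be unavoidable by \citet{Pollak}.

\subsection{Organization}
Section~\ref{sec:2} states the model and the results, and Section~\ref{sec:3} decomposes the regret. Sections~\ref{sec:4} and~\ref{sec:5} treat nonnegative and negative drifts. Section~\ref{sec:6} proves the main results and Section~\ref{sec:7} concludes. The lemmas are proved in the appendix.

\section{Model and Main Results}\label{sec:2}
\subsection{Model}\label{sec:2.1}
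Fix $x\geq0$ and $\sigma>0$. Under $\PP_\theta$, $\theta\in\R$, the input is $X(t)=\theta t+\sigma B(t)$, where $B$ is a standard Brownian motion. Let $\{\mathcal F_t\}$ be the right-continuous filtration generated by $X$ and an independent random seed. A \emph{control} is a nonnegative, nondecreasing, right-continuous adapted process $Y$, and the state is
\[
Z(t)=x+X(t)+Y(t).
\]
The controller knows $Y$, so observing $Z$ is the same as observing $X$. A \emph{policy} is a family $(Y_T)$ of controls, one for each horizon, which does not depend on $\theta$. On the horizon $T$ only the values on $[0,T)$ matter. The cost and the regret are
\[
J_\theta(Y,T):=\E_\theta\int_0^Th(Z(t))\dd t,\qquad R_\theta(Y,T):=J_\theta(Y,T)-\inf_{Y'}J_\theta(Y',T).
\]

\begin{assumption}\label{ass:1}
\begin{enumerate}[$(i)$]
\item The function $h$ is continuous on $\R$ and continuously differentiable on $\R\setminus\{0\}$, and $h(0)=0$. For some $K$ and all $z\neq0$, $zh'(z)>0$ and $|h'(z)|\leq Ke^{K|z|}$.
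\item There are $m,p\geq1$ such that $h'(z)/z^{m-1}$ and $-h'(-z)/z^{p-1}$ are bounded above and bounded away from zero on $[1,\infty)$.
\end{enumerate}
\end{assumption}
Assumption~\ref{ass:1} is in force unless we say otherwise. It does not require convexity. We set $h'(0):=0$, and write $g(z):=h(z\wedge0)$ for the inventory part of the cost. The letters $c$ and $K$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$, may depend on the fixed parameters but not on $T$.

Let $I(t):=-\min_{u\leq t}X(u)$. Since $x+X+I\geq0$, replacing $Y$ by $Y\wedge I$ never increases $h(Z(t))$. In lower bounds we may therefore assume that $Y\leq I$.

\subsection{Optimal Control under Full Information}\label{sec:2.2}
For $s\geq0$ and $z\in\R$, define
\begin{equation}\label{eq:w}
w_\theta(s,z):=\sup_{\tau\leq s}\E_\theta\int_0^\tau h'(z+X(t))\dd t\ \geq0,
\end{equation}
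where $\tau$ ranges over stopping times. This is the loss from releasing a unit of control now, in state $z$ with time $s$ remaining, instead of at the best time.

\begin{lemma}\label{lem:stopping}
Under Assumption~\ref{ass:1}$(i)$, $w_\theta$ is continuous, nondecreasing in $s$, nondecreasing in $z\in(-\infty,0]$, and positive when $s,z>0$. If $\theta<0$, then $w_\theta$ vanishes wherever $w_0$ does.
\end{lemma}
Hence, for $s>0$, the zero set of $w_\theta(s,\cdot)$ is $\{z:z\leq z_\theta(s)\}$, where $z_\theta$ is upper semicontinuous with values in $[-\infty,0]$. Reflection at this boundary is the control
\begin{equation}\label{eq:Ystar}
Y^\theta(t):=\sup_{u\leq t}\big(z_\theta(T-u)-x-X(u)\big)^+\leq I(t),\qquad t<T.
\end{equation}
Proposition~\ref{prop:layers} will show that it minimizes $J_\theta(\cdot,T)$.

For $\theta<0$, put $\gamma:=-2\theta/\sigma^2$. Reflection at a fixed level $r$ has long-run average cost $C(\gamma,r)$, where
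\[
C(u,r):=u\int_0^\infty h(r+v)e^{-uv}\dd v.
\]
\begin{lemma}\label{lem:ergodic}
For $u>0$, $C(u,\cdot)$ has a unique minimizer $r(u)<0$, and $r(\cdot)$ is continuously differentiable. Let $\theta<0$ and $\lambda:=C(\gamma,r(\gamma))$. Reflection at $r(\gamma)$ costs at most $\lambda T+K$ on $[0,T]$. For every control $Y\leq I$ and every stopping time $\zeta\leq T$,
\[
\E_\theta\int_\zeta^T\big(h(Z(t))-\lambda\big)\dd t\geq-K.
\]
The constant $K$ is independent of $Y$ and $\zeta$, and is locally bounded in $\theta<0$.
\end{lemma}
Taking $\zeta=0$ shows that reflection at $r(\gamma)$ has bounded regret. This control is the benchmark of \citet{PYY}, so for $\theta<0$ their regret and ours differ by $O(1)$.

\subsection{Regret Lower Bounds and a Matching Algorithm}\label{sec:2.3}
We write $\vartheta$ for a nonnegative drift against which the controller wants protection. Define
\begin{equation}\label{eq:q}
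\delta:=\frac{m}{2\max\{m,p\}},\qquad q(0):=\frac m2+\delta,\qquad q(\vartheta):=m\quad(\vartheta>0).
\end{equation}
Note that $\delta\leq1/2$ and $q(0)\leq m$. For $\theta<0\leq\vartheta$ and $L>0$, let
\begin{equation}\label{eq:Psi}
t_L:=\frac{2\sigma^2L}{(\vartheta-\theta)^2},\qquad\Psi_{\theta,\vartheta}(L):=\int_0^{t_L}h(\theta t)\dd t.
\end{equation}
Here $t_L$ is the mean time needed to reach log-likelihood ratio $L$ for $\theta$ against $\vartheta$, and $\Psi_{\theta,\vartheta}(L)$ is the fluid cost of doing nothing until then. As $L\to\infty$, it has order $L^{p+1}$ and its derivative has order $L^p$.

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{ass:1} hold, and let $\vartheta\geq0$ and $0<\beta\leq q(\vartheta)$. Suppose that a policy satisfies $R_\vartheta(Y_T,T)=O(T^{q(\vartheta)-\beta})$.
\begin{enumerate}[$(i)$]
\item For every $\theta<0$,
\[
R_\theta(Y_T,T)\geq\Psi_{\theta,\vartheta}(\beta\log T+\log\log T)-O(\log^pT).
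\]
\item For every compact interval $D\subset(-\infty,0)$,
\[
\int_D\Big[\Psi_{\theta,\vartheta}\big(\beta\log T+\tfrac32\log\log T\big)-R_\theta(Y_T,T)\Big]^+\dd\theta=O(\log^pT).
\]
\end{enumerate}
\end{theorem}

Algorithm~\ref{alg:CTR} attains these bounds. It uses the log-likelihood ratios
\[
S_u(t):=\log\frac{\mathrm d\PP_u}{\mathrm d\PP_\vartheta}\bigg|_{\mathcal F_t}=\frac{(u-\vartheta)X(t)}{\sigma^2}-\frac{(u^2-\vartheta^2)t}{2\sigma^2}
\]
and a probability measure $\pi$ on $(-\infty,0)$. We require that on each compact subinterval, $\pi$ is at least a positive multiple of Lebesgue measure. An example is $\pi(\mathrm du)=e^u\mathrm du$; atoms are also allowed. The volatility need not be supplied, since the quadratic variation of $X$ reveals it on any initial interval.

\begin{algorithm}[htbp]
\caption{Certify-then-reflect algorithm with inputs $T\geq3$, $\vartheta\geq0$, $\beta>0$ and $\pi$}
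\label{alg:CTR}
\begin{algorithmic}[1]
\STATE (Plug-in control.) Let $s_k:=2^k-1$ and $\hat r_0:=0$. For $k\geq1$, let $\hat\gamma_k:=-2X(s_k)/(\sigma^2s_k)$. Set $\hat r_k:=r(\hat\gamma_k)\vee(-\sigma k)$ if $\hat\gamma_k>0$, and $\hat r_k:=-\sigma k$ otherwise. With $\hat r(t):=\hat r_k$ on $[s_k,s_{k+1})$, compute
\[
\YP(t):=\sup_{u\leq t}\big(\hat r(u)-x-X(u)\big)^+.
\]
\STATE (Certified amount.) Compute $M(t):=\int e^{S_u(t)}\pi(\mathrm du)$ and
\[
G(t):=\sigma\log T\cdot\Big(\sup_{u\leq t}\log M(u)-\beta\log T-\log\log T\Big)^+.
\]
\STATE Apply $\YC:=(\YP\wedge G)\vee Y^0$, where $Y^0$ is the control \eqref{eq:Ystar} for zero drift.
\end{algorithmic}
\end{algorithm}

The plug-in control is thus carried out only up to the amount that the evidence has certified. The floor $Y^0$ keeps the regret small at zero drift, where certification rarely occurs but control may still be needed.

\begin{theorem}\label{thm:upper}
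Under Assumption~\ref{ass:1}, the $\mathrm{CTR}$ algorithm has the following properties.
\begin{enumerate}[$(i)$]
\item For every $\theta\geq\vartheta$, $R_\theta(\YC,T)=O(1+T^{q(\theta)-\beta})$.
\item Uniformly for $\theta$ in compact subsets of $(-\infty,0)$,
\[
R_\theta(\YC,T)\leq\Psi_{\theta,\vartheta}\big(\beta\log T+\tfrac32\log\log T\big)+O(\log^pT).
\]
\item At each atom $\theta$ of $\pi$, the bound in $(ii)$ holds with $1$ in place of $\frac32$.
\end{enumerate}
\end{theorem}

Both parts of Theorem~\ref{thm:lower} are therefore sharp. For $h(z)=|z|$ we have $q\equiv1$, and the choice $\vartheta=0$, $\beta=1$ gives \eqref{eq:abs} and the claims that follow it.

Call a policy \emph{good on} $\Theta\subseteq\R$ if $R_\theta(Y_T,T)=O(T^\varepsilon)$ for each $\theta\in\Theta$ and each $\varepsilon>0$.

\begin{corollary}\label{cor:constant}
Let Assumption~\ref{ass:1} hold, and suppose that $h(-z)/z^p\to c_-$ as $z\to\infty$. Put $q_\Theta:=q(0)$ if $\Theta=(-\infty,0]$, and $q_\Theta:=m$ if $\Theta=\R$. In both cases, every policy that is good on $\Theta$ satisfies
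\[
\liminf_{T\to\infty}\frac{R_\theta(Y_T,T)}{\log^{p+1}T}\geq\frac{c_-(2\sigma^2q_\Theta)^{p+1}}{(p+1)|\theta|^{p+2}}\qquad\text{for all }\theta<0.
\]
The $\mathrm{CTR}$ algorithm with $\vartheta=0$ and $\beta=q_\Theta$ attains this constant at every $\theta<0$ and has bounded regret at each other $\theta\in\Theta$. In contrast, $\YP$ has regret $O(\log T)$ at every $\theta<0$.
\end{corollary}

Our last result shows that Theorem~\ref{thm:upper} extends neither to horizon-free policies nor to exponential costs.

\begin{theorem}\label{thm:impossible}
\begin{enumerate}[$(i)$]
\item Let Assumption~\ref{ass:1} hold, and let $Y$ be a control that does not depend on $T$. Either $\liminf_{T\to\infty}T^{-q(\vartheta)}R_\vartheta(Y,T)>0$ for every $\vartheta\geq0$, or $Y\equiv0$ almost surely. In the second case, $R_\theta(Y,T)$ has order $T^{p+1}$ for every $\theta<0$.
\item Let $h(z)=e^{b|z|}-1$ with $b>0$, and let $\theta,\theta'\in\R$ satisfy $-2\theta'/\sigma^2<b<-2\theta/\sigma^2$. There is $c>0$ such that, for all large $T$ and all controls $Y$,
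\[
\max\{R_\theta(Y,T),R_{\theta'}(Y,T)\}\geq e^{cT}.
\]
\end{enumerate}
\end{theorem}
Part $(i)$ applies to the adaptive-updating algorithms of \citet{PYY}. In part $(ii)$ both drifts may be negative, although the stationary cost under $\theta'$ is then infinite. \citet{PYY} assume a prior bound $\gamma\geq\underline\gamma$ with $\underline\gamma>2b$, and part $(ii)$ shows that a bound with $\underline\gamma<b$ cannot suffice.

From now on $\sigma=1$. This loses nothing, because we can divide states, controls and drifts by $\sigma$ and replace $h$ by $h(\sigma\,\cdot)$. We write $\ell:=\log T$ and take $T$ large.

\section{Regret Decomposition}\label{sec:3}
For a control $Y$ and $y>0$, define the \emph{release time}
\[
\tau_y:=\inf\{t:Y(t)\geq y\}\wedge T.
\]
For $t<T$ we have $\{\tau_y\leq t\}=\{Y(t)\geq y\}$, so $\tau_y$ is a stopping time. Write $h(Z(t))-h(x+X(t))$ as the integral of $h'(x+y+X(t))$ over $0<y\leq Y(t)$. Fubini's theorem gives
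\begin{equation}\label{eq:layers}
J_\theta(Y,T)=J_\theta(0,T)+\int_0^\infty\E_\theta\left[\int_{\tau_y}^Th'(x+y+X(t))\dd t\right]\mathrm dy.
\end{equation}
The interchange is valid because the negative part of the integrand has total integral at most $\E_\theta\int_0^Tg(x+X(t))\dd t<\infty$. By upper semicontinuity, the supremum in \eqref{eq:Ystar} is attained. Hence the release times of $Y^\theta$ are
\[
\tau^\theta_y=\inf\{t\leq T:w_\theta(T-t,x+y+X(t))=0\}.
\]

\begin{proposition}[Regret decomposition]\label{prop:layers}
Under Assumption~\ref{ass:1}$(i)$, the control $Y^\theta$ minimizes $J_\theta(\cdot,T)$, and every control $Y$ satisfies
\begin{equation}\label{eq:decomp}
R_\theta(Y,T)\geq\int_0^\infty\E_\theta\big[w_\theta\big(T-\tau_y,\,x+y+X(\tau_y)\big)\big]\dd y,
\end{equation}
with equality if $Y\geq Y^\theta$. If $\theta<0$, then also
\begin{equation}\label{eq:floor}
J_\theta(Y\vee Y^0,T)\leq J_\theta(Y,T).
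\end{equation}
\end{proposition}
\begin{proof}
Fix $y$ and put $z=x+y$. The reward process $\int_0^th'(z+X(u))\dd u$, $t\leq T$, is continuous and its absolute value has an integrable supremum. The function $w_\theta$ is continuous. By the basic theorem of optimal stopping \citep[Section~2]{PeSh}, the process
\[
\int_0^th'(z+X(u))\dd u+w_\theta(T-t,z+X(t))
\]
is a supermartingale on $[0,T]$ and a martingale up to $\tau_y^\theta$. In particular $\tau^\theta_y$ attains $w_\theta(T,z)$. Subtracting \eqref{eq:layers} for $Y^\theta$, whose cost is finite, we get
\[
J_\theta(Y,T)-J_\theta(Y^\theta,T)=\int_0^\infty\left(w_\theta(T,x+y)-\E_\theta\int_0^{\tau_y}h'(x+y+X(t))\dd t\right)\mathrm dy.
\]
By optional stopping, the integrand is at least the integrand in \eqref{eq:decomp}, which is nonnegative. The two are equal if $\tau_y\leq\tau^\theta_y$, as is the case when $Y\geq Y^\theta$.

The release times of $Y\vee Y^0$ are $\tau_y\wedge\tau^0_y$. For $\theta<0$, the supermartingale property and Lemma~\ref{lem:stopping} give
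\[
\E_\theta\int_{\tau_y\wedge\tau_y^0}^{\tau_y}h'(x+y+X(t))\dd t\leq\E_\theta\big[w_\theta(T-\tau_y^0,x+y+X(\tau_y^0))\big]=0.
\]
Now \eqref{eq:floor} follows from \eqref{eq:layers}.
\end{proof}

\section{Regret Analysis for Nonnegative Drift}\label{sec:4}
\subsection{The Price of Early Control}
The exponents in \eqref{eq:q} come from the following estimates.

\begin{lemma}\label{lem:price}
\begin{enumerate}[$(i)$]
\item For each $\vartheta\geq0$ there is $c>0$ such that $w_\vartheta(s,z)\geq cs^{q(\vartheta)}$ for all large $s$ and all $|z|\leq cs^\delta$. In particular, $z_0(s)\leq-cs^\delta$ for all large $s$.
\item For all $s\geq1$ and $z\in\R$, $w_0(s,z)\leq Ks^{q(0)}(1+z^+/s^\delta)^{m+1}$.
\end{enumerate}
\end{lemma}

For a constant $N\geq1$, let
\begin{equation}\label{eq:rho}
\rho:=\inf\{t:t+|X(t)|\geq N\ell\}.
\end{equation}
Small regret at a nonnegative drift leaves little control to be used before $\rho$.

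\begin{proposition}[Control budget]\label{prop:budget}
Fix $\vartheta\geq0$ and $N\geq1$. For all large $T$ and all controls $Y\leq I$,
\[
\E_\vartheta[Y(\rho-)]=\int_0^\infty\PP_\vartheta(\tau_y<\rho)\dd y\leq KT^{-q(\vartheta)}R_\vartheta(Y,T).
\]
\end{proposition}
\begin{proof}
On $\{\tau_y<\rho\}$ we have $\tau_y\leq N\ell\leq T/2$ and $y\leq I(\tau_y)\leq N\ell$. Thus $|x+y+X(\tau_y)|\leq x+2N\ell$. By Lemma~\ref{lem:price}$(i)$, the value of $w_\vartheta$ in \eqref{eq:decomp} is at least $cT^{q(\vartheta)}$ on this event.
\end{proof}

\subsection{Regret Bound for the CTR Algorithm}
\begin{proposition}[Regret of CTR for nonnegative drift]\label{prop:CTRpos}
For each $\theta\geq\vartheta$, we have $R_\theta(\YC,T)=O(1+T^{q(\theta)-\beta})$.
\end{proposition}
\begin{proof}
Under $\PP_\theta$, each $e^{S_u}$ with $u<0$ is a positive supermartingale started at $1$, and so is $M$. Let $\eta_y$ be the release time of $G$. The maximal inequality gives
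\begin{equation}\label{eq:ville}
\PP_\theta(\eta_y<T)\leq T^{-\beta}\ell^{-1}e^{-y/\ell}.
\end{equation}
The release times of $\YC$ are $\tau_y=(\tau^{\mathrm{PI}}_y\vee\eta_y)\wedge\tau^0_y$, where $\tau_y^{\mathrm{PI}}$ belongs to $\YP$. Both $\YP$ and $Y^0$ reflect at nonpositive levels, so $X\leq-y$ at their release times when these are less than $T$. At $\eta_y<T$ we have $M>1$. This forces $X(\eta_y)<\vartheta\eta_y$, since otherwise $S_u(\eta_y)\leq0$ for all $u<0$. Therefore
\begin{equation}\label{eq:position}
X(\tau_y)\leq\vartheta T\quad\text{on }\{\tau_y<T\}.
\end{equation}

Suppose first that $\theta=0$, so that $\vartheta=0$. Since $\YC\geq Y^0$, equality holds in \eqref{eq:decomp}. The value of $w_0$ there vanishes unless $\tau_y<\tau_y^0$, which requires $\eta_y<T$. By \eqref{eq:ville}, \eqref{eq:position} and Lemma~\ref{lem:price}$(ii)$,
\[
R_0(\YC,T)\leq KT^{q(0)-\beta}\int_0^\infty\Big(1+\frac{x+y}{T^\delta}\Big)^{m+1}\ell^{-1}e^{-y/\ell}\dd y\leq KT^{q(0)-\beta}.
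\]

Now let $\theta>0$. Every control satisfies $h(Z)\geq h(x+X)-g(x+X)$, and $\E_\theta\int_0^\infty g(x+X(t))\dd t$ is finite. So the zero control has bounded regret. We have $h'(z)\leq K(1+z^+)^{m-1}$. Using this in \eqref{eq:layers}, together with \eqref{eq:position} and the strong Markov property at $\tau_y$, gives
\begin{equation}\label{eq:posdrift}
R_\theta(\YC,T)\leq K+K\int_0^\infty T(T+y)^{m-1}\big(\PP_\theta(\eta_y<T)+\PP_\theta(\tau_y^0<T)\big)\dd y.
\end{equation}
If $\tau^0_y\leq T/2$, then $X(\tau_y^0)\leq-y-cT^\delta$ by Lemma~\ref{lem:price}$(i)$. If $T/2<\tau_y^0<T$, then $X(\tau^0_y)\leq-y$. In both cases the likelihood ratio $\exp(\theta X(\tau_y^0)-\theta^2\tau_y^0/2)$ of $\PP_\theta$ to $\PP_0$ is at most $\exp(-\theta y-cT^\delta)$. The same bound therefore holds for $\PP_\theta(\tau_y^0<T)$. Substituting it and \eqref{eq:ville} into \eqref{eq:posdrift} gives $O(1+T^{m-\beta})$.
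\end{proof}

\section{Regret Analysis for Negative Drift}\label{sec:5}
In this section $\theta<0\leq\vartheta$. We write $\mu:=-\theta$, $\Delta:=\vartheta-\theta$ and $\Psi:=\Psi_{\theta,\vartheta}$. All constants are uniform for $\theta$ in a compact interval $D\subset(-\infty,0)$, except where an atom of $\pi$ is used.

\subsection{The Cost of Waiting}
Under $\PP_\theta$ we have $S_\theta(t)=\Delta^2t/2-\Delta B(t)$. Put
\[
\zeta_L:=\inf\{t:S_\theta(t)=L\},\qquad B^*(t):=\max_{u\leq t}|B(u)|.
\]
The time $\zeta_L$ is inverse Gaussian with mean $t_L=2L/\Delta^2$, and all its cumulants are proportional to $L$. With the Burkholder--Davis--Gundy inequality, this gives, for each $j\geq1$,
\begin{equation}\label{eq:moments}
\|\zeta_L-t_L\|_j+\|B^*(\zeta_L)\|_j\leq K_j\sqrt L,\qquad L\geq1,
\end{equation}
where $\|\cdot\|_j:=(\E_\theta|\cdot|^j)^{1/j}$. These fluctuations cancel to first order in the expected cost.

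\begin{lemma}\label{lem:waiting}
For $L\geq1$, both
\[
\E_\theta\int_0^{\zeta_L}g(x+X(t))\dd t\qquad\text{and}\qquad\E_\theta\int_0^\infty g(x+X(t))\one_{\{S_\theta(t)\leq L\}}\dd t
\]
are equal to $\Psi(L)+O(L^p)$.
\end{lemma}

\subsection{Lower Bound for an Arbitrary Control}
A control can avoid part of the waiting cost only by releasing units before $\zeta_L$. We bound the saving by an expectation under $\PP_\vartheta$, where Proposition~\ref{prop:budget} applies. Let $f(v):=v^+e^{-v}$.

\begin{proposition}[Saving from early control]\label{prop:saving}
Fix $\beta>0$ and $D$. There is a choice of $N$ in \eqref{eq:rho} such that, for all large $T$, all $L\in[\beta\ell,2\beta\ell]$, all $\theta\in D$ and all controls $Y\leq I$,
\[
R_\theta(Y,T)\geq\Psi(L)-K\ell^p-K\ell^{p-1}e^L\int_0^\infty\E_\vartheta\Big[f\big(L-S_\theta(\tau_y)\big)\one_{\{\tau_y<\rho\}}\Big]\dd y.
\]
\end{proposition}
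\begin{proof}
Write $\zeta=\zeta_L$. Choose $N$ so that $(1+\mu)t_L\leq(N-1)\ell$ for all the stated $L$ and $\theta$. On $\{\rho\leq\zeta\}$ we then have $(1+\mu)(\zeta-t_L)+B^*(\zeta)\geq\ell$. So \eqref{eq:moments} with $j=4$ gives $\PP_\theta(\rho\leq\zeta)\leq K\ell^{-2}$. By \eqref{eq:moments} we also have $\|\int_0^\zeta g(x+X(t))\dd t\|_2\leq K\ell^{p+1}$. Lemma~\ref{lem:waiting} and the Cauchy--Schwarz inequality yield
\[
\E_\theta\int_0^{\zeta\wedge\rho}g(x+X(t))\dd t\geq\Psi(L)-K\ell^p.
\]
Before $\rho$ we have $h(Z)\geq g(Z)\geq g(x+X)-K\ell^{p-1}Y$. Apply Lemma~\ref{lem:ergodic} at the stopping time $\zeta\wedge\rho\leq N\ell\leq T$ to obtain
\begin{align}
R_\theta(Y,T)&\geq\E_\theta\int_0^{\zeta\wedge\rho}\big(h(Z(t))-\lambda\big)\dd t-K\nonumber\\
&\geq\Psi(L)-K\ell^p-K\ell^{p-1}\E_\theta\int_0^{\zeta\wedge\rho}Y(t)\dd t.\label{eq:saving}
\end{align}
The last expectation equals $\int_0^\infty\E_\theta[(\zeta\wedge\rho-\tau_y)^+]\dd y$. On $\{\tau_y<\zeta\}$, the strong Markov property gives $\E_\theta[\zeta-\tau_y\mid\mathcal F_{\tau_y}]=2(L-S_\theta(\tau_y))/\Delta^2$. Changing measure at the bounded stopping time $\tau_y$, we find
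\begin{align*}
\E_\theta[(\zeta\wedge\rho-\tau_y)^+]&\leq\frac2{\Delta^2}\E_\theta\Big[\big(L-S_\theta(\tau_y)\big)^+\one_{\{\tau_y<\rho\}}\Big]\\
&=\frac{2e^L}{\Delta^2}\E_\vartheta\Big[f\big(L-S_\theta(\tau_y)\big)\one_{\{\tau_y<\rho\}}\Big].
\end{align*}
Substitution into \eqref{eq:saving} completes the proof.
\end{proof}

The factor $f(L-S_\theta(\tau_y))$ is small unless $S_\theta(\tau_y)$ is close to $L$. On a given path, this can happen only for a small set of drifts.

\begin{lemma}\label{lem:parabola}
For all $L\geq4$, all $t\geq0$ and every value of $X(t)$,
\[
\int_Df\big(L-S_\theta(t)\big)\dd\theta\leq K/\sqrt L,
\]
where $K$ depends only on $D$ and $\vartheta$.
\end{lemma}

\subsection{Regret Bound for the CTR Algorithm}
The next lemma adapts the argument of \citet{PYY}, with a slowly receding truncation in place of their prior bound.

\begin{lemma}\label{lem:learner}
For $\theta<0$, $R_\theta(\YP,T)=O(\log T)$.
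\end{lemma}

\begin{proposition}[Regret of CTR for negative drift]\label{prop:CTRneg}
With $\nu=1/2$,
\[
R_\theta(\YC,T)\leq\Psi\big(\beta\ell+(1+\nu)\log\ell\big)+O(\ell^p).
\]
If $\theta$ is an atom of $\pi$, the same holds with $\nu=0$.
\end{proposition}
\begin{proof}
By \eqref{eq:floor}, it suffices to bound the regret of $\YP\wedge G$. Its state lies between $x+X$ and $x+X+\YP$, so its running cost exceeds that of $\YP$ by at most $g(x+X)$. The two states agree unless $G<\YP$, and $\YP\leq I$. Lemma~\ref{lem:learner} therefore gives
\begin{equation}\label{eq:gate}
R_\theta(\YC,T)\leq K\ell+\E_\theta\int_0^Tg(x+X(t))\one_{\{G(t)<I(t)\}}\dd t.
\end{equation}

We have $S_{\theta+v}(t)=S_\theta(t)+vB(t)-v^2t/2$. Restrict the integral defining $M(t)$ to $|v|\leq\mu/(2\sqrt{1+t})$, bound $\pi$ below by a multiple of Lebesgue measure, and use $\cosh(vB(t))\geq1$. This gives
\[
M(t)\geq c(1+t)^{-\nu}e^{S_\theta(t)}
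\]
with $\nu=1/2$. At an atom the inequality holds with $\nu=0$. Consequently, $G(t)<I(t)$ implies
\begin{equation}\label{eq:closed}
S_\theta(t)\leq\beta\ell+\log\ell+\nu\log(1+t)+I(t)/\ell+K.
\end{equation}

Let $E_t:=\{B^*(t)\leq\Delta(t+\ell)/4\}$. Then $\PP_\theta(E_t^c)\leq2e^{-\Delta^2(t+\ell)/32}$. By the Cauchy--Schwarz inequality, the events $E_t^c$ contribute $O(1)$ to \eqref{eq:gate}. On $E_t$ we have $S_\theta(t)\geq\Delta^2(t-\ell)/4$ and $I(t)\leq K(t+\ell)$. For large $T$, these inequalities and \eqref{eq:closed} force $t\leq K\ell$. Inserting this back into \eqref{eq:closed} gives
\[
S_\theta(t)\leq\beta\ell+(1+\nu)\log\ell+K\qquad\text{on }E_t\cap\{G(t)<I(t)\}.
\]
The result follows from Lemma~\ref{lem:waiting}, because $\Psi(L+K)=\Psi(L)+O(L^p)$.
\end{proof}

\section{Proofs of the Main Results}\label{sec:6}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Replace $Y_T$ by $Y_T\wedge I$, which does not increase the regret at any drift. Fix $D$, containing the given $\theta$ in part $(i)$, and take $N$ from Proposition~\ref{prop:saving}. By Proposition~\ref{prop:budget} and the hypothesis,
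\begin{equation}\label{eq:budget}
\int_0^\infty\PP_\vartheta(\tau_y<\rho)\dd y\leq KT^{-\beta}.
\end{equation}

For $(i)$, take $L=\beta\ell+\log\ell$, so that $e^L=T^\beta\ell$. Since $f\leq1$, the last term in Proposition~\ref{prop:saving} is $O(\ell^p)$.

For $(ii)$, take $L=\beta\ell+\frac32\log\ell$. Neither $\tau_y$ nor $\rho$ depends on $\theta$. Proposition~\ref{prop:saving}, Tonelli's theorem, Lemma~\ref{lem:parabola} and \eqref{eq:budget} give
\[
\int_D\big[\Psi_{\theta,\vartheta}(L)-R_\theta(Y_T,T)\big]^+\dd\theta\leq K\ell^p+K\ell^{p-1}\cdot T^\beta\ell^{3/2}\cdot\ell^{-1/2}\cdot T^{-\beta}=O(\ell^p).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Part $(i)$ is Proposition~\ref{prop:CTRpos}. Parts $(ii)$ and $(iii)$ are Proposition~\ref{prop:CTRneg}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:constant}]
As $L\to\infty$, $\Psi_{\theta,\vartheta}(L)\sim c_-|\theta|^pt_L^{p+1}/(p+1)$. A policy that is good on $\Theta$ satisfies the hypothesis of Theorem~\ref{thm:lower} for every nonnegative $\vartheta\in\Theta$ and every $\beta\in(0,q(\vartheta))$. For $\Theta=(-\infty,0]$, take $\vartheta=0$ and let $\beta\uparrow q(0)$. For $\Theta=\R$, let $\beta\uparrow m$ and $\vartheta\downarrow0$. This gives the lower bounds. The upper bounds follow from Theorem~\ref{thm:upper}, the inequality $q(0)\leq m$, and Lemma~\ref{lem:learner}.
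\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:impossible}]
$(i)$ Suppose that the limit inferior is zero for some $\vartheta\geq0$. Apply Proposition~\ref{prop:budget} to $Y\wedge I$ with $N=1$. Since $\rho\uparrow\infty$ as $T\to\infty$, monotone convergence shows that $Y\wedge I\equiv0$ almost surely under $\PP_\vartheta$. Almost surely $I(t)>0$ for all $t>0$, so $Y\equiv0$. The laws are equivalent on finite intervals, so this holds under every drift. For $\theta<0$, $J_\theta(0,T)$ has order $T^{p+1}$, while the optimal cost is $O(T)$.

$(ii)$ This cost satisfies Assumption~\ref{ass:1}$(i)$, so Proposition~\ref{prop:layers} applies. Put $\psi:=b\theta'+b^2/2>0$, and note that $\theta'+b>0$. Let $\tau$ be the time at which $X$ hits $-1$. Exponential tilting gives
\[
\E_{\theta'}\big[e^{bX(t)}\one_{\{\tau>t\}}\big]=e^{\psi t}\,\PP_{\theta'+b}(\tau>t)\geq ce^{\psi t}.
\]
Use $\tau\wedge s$ in \eqref{eq:w}. Since $h'(v)\geq be^{bv}-2be^{-bv}$ for all $v$,
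\begin{equation}\label{eq:expprice}
w_{\theta'}(s,z)\geq ce^{\psi s-b|z|}-Kse^{b|z|},\qquad s\geq1.
\end{equation}

Let $\mu=-\theta$ and $u=\varepsilon T$, with $\varepsilon\in(0,1/2)$ to be chosen. For large $T$, the event $E:=\{\max_{t\leq u}|X(t)-\theta t|\leq\mu u/4\}$ has $\PP_\theta$-probability at least $2/3$. There are two cases.

If $\PP_\theta(E\cap\{Y(u)<1\})\geq1/3$, then on this event $Z\leq x+1-\mu u/4$ throughout $[u/2,u]$. Thus $J_\theta(Y,T)\geq ce^{b\mu u/4}$. On the other hand, $X(t)+I(t)$ is stochastically smaller than an exponential variable of rate $2\mu>b$, so $J_\theta(I,T)=O(T)$. Hence $R_\theta(Y,T)$ is exponentially large.

Otherwise $\PP_\theta(E\cap\{Y(u)\geq1\})\geq1/3$. On $E$, the log-likelihood ratio of $\PP_\theta$ to $\PP_{\theta'}$ at time $u$ is at most $Ku$. So the same event has $\PP_{\theta'}$-probability at least $e^{-Ku}/3$. On it, for $0<y\leq1$ and large $T$, we have $\tau_y\leq T/2$ and $|x+y+X(\tau_y)|\leq2\mu u$. By \eqref{eq:decomp} and \eqref{eq:expprice},
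\[
R_{\theta'}(Y,T)\geq\tfrac13e^{-Ku}\big(ce^{\psi T/2-2b\mu u}-KTe^{2b\mu u}\big).
\]
The constants do not depend on $\varepsilon$ or $Y$. For a small fixed $\varepsilon$, the right side is exponentially large.
\end{proof}

\section{Concluding Remarks}\label{sec:7}
For power costs, logarithmic regret in Brownian reflection control needs no quantitative prior bound, but it does need the drift to be known to be negative. If a nonnegative drift must also be handled with subpolynomial regret, the main loss in a stable system comes from the time spent verifying stability. The backlog cost enters through the confidence that is required, and the inventory cost determines the power of $\log T$.

Our bounds are for fixed drifts, or for compact sets of negative drifts. They are not uniform as $\theta\to0$, and the regime $|\theta|\asymp T^{-1/2}$ needs a separate analysis. Assumption~\ref{ass:1} also excludes bounded costs, for which the costs of waiting and of estimation may have the same order. Finally, it would be interesting to allow downward control at a high price, and to see how the regret returns to order $\log T$ as that price falls.

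\appendix
\section{Proofs in Section~\ref{sec:2}}
Throughout the appendix $\sigma=1$. It\^o's formula is applied to $C^1$ functions with locally Lipschitz derivative.

\begin{proof}[Proof of Lemma~\ref{lem:stopping}]
For $s\leq s'$,
\[
|w_\theta(s,z)-w_\theta(s',z')|\leq\E_\theta\int_0^s|h'(z+X(t))-h'(z'+X(t))|\dd t+\E_\theta\int_s^{s'}|h'(z'+X(t))|\dd t.
\]
The function $h'$ is exponentially bounded and continuous off zero, and $X(t)$ has a density for $t>0$. Continuity follows by dominated convergence. Monotonicity in $s$ is clear. If $s,z>0$, stopping when $z+X$ reaches $0$, or at time $s$ if that is earlier, gives a positive reward.

Let $z'<z\leq0$. Started from $z'$, the integrand is nonpositive until the state reaches $z$. By the strong Markov property, the expected reward from then on is at most $w_\theta(s,z)$. Hence $w_\theta(s,z')\leq w_\theta(s,z)$.

If $\theta<0$, then $e^{\theta v}h'(v)\leq h'(v)$ for every $v$, because $h'(v)$ has the sign of $v$. For $\tau\leq s$, a change of measure gives
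\begin{align*}
e^{\theta z}\,\E_\theta\int_0^\tau h'(z+X(t))\dd t&\leq\E_0\int_0^\tau e^{-\theta^2t/2}h'(z+X(t))\dd t\\
&=\int_0^\infty\frac{\theta^2}2e^{-\theta^2u/2}\,\E_0\left[\int_0^{\tau\wedge u}h'(z+X(t))\dd t\right]\mathrm du\leq w_0(s,z).
\end{align*}
Thus $0\leq w_\theta(s,z)\leq e^{-\theta z}w_0(s,z)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ergodic}]
Differentiation and integration by parts give
\begin{equation}\label{eq:Cr}
\partial_rC(u,r)=u\big(C(u,r)-h(r)\big)=ue^{ur}\int_r^\infty h'(v)e^{-uv}\dd v.
\end{equation}
The last integral is positive for $r\geq0$ and tends to $-\infty$ as $r\to-\infty$. For $r<0$ it is $C^1$ in $(u,r)$, with $r$-derivative $-h'(r)e^{-ur}>0$. It therefore has a unique zero $r(u)<0$. This zero minimizes $C(u,\cdot)$, and is $C^1$ in $u$ by the implicit function theorem.

Let $\mu=-\theta$, so that $\gamma=2\mu$, and put $r^*=r(\gamma)$. By \eqref{eq:Cr}, $h(r^*)=\lambda$. The function
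\[
U(z):=\frac1\mu\int_{r^*}^{z\vee r^*}\big(C(\gamma,v)-\lambda\big)\dd v
\]
is $C^2$, nonnegative and nondecreasing, and $U$ and $U'$ have polynomial growth. By \eqref{eq:Cr}, $\frac12U''-\mu U'+h=\lambda$ on $[r^*,\infty)$. Below $r^*$ the left side equals $h$, which exceeds $\lambda$ there. Since $U'(r^*)=0$, It\^o's formula shows that reflection at $r^*$ costs at most $\lambda T+U(x)$.

If $Y\leq I$, then $|Z(t)|\leq x+2\max_{u\leq t}|X(u)|$, so the stochastic integral in It\^o's formula is a martingale. Increases of $Y$, including jumps, cannot decrease $U(Z)$. Hence
\[
\E_\theta\int_\zeta^T\big(h(Z(t))-\lambda\big)\dd t\geq\E_\theta\big[U(Z(\zeta))-U(Z(T))\big]\geq-\E_\theta U\big(x+X(T)+I(T)\big).
\]
The variable $X(T)+I(T)$ has the law of $\max_{t\leq T}X(t)$, which is stochastically smaller than an exponential variable of rate $\gamma$. So the last expectation is bounded in $T$, locally uniformly in $\theta$.
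\end{proof}

\section{Proof in Section~\ref{sec:4}}
\begin{proof}[Proof of Lemma~\ref{lem:price}]
$(i)$ First let $\vartheta>0$ and $|z|\leq s^\delta$, and take $\tau=s$ in \eqref{eq:w}. For large $s$ and $t\in[s/2,s]$, we have $z+X(t)\geq\vartheta s/4$ with probability at least $1/2$. So the positive part of $h'$ contributes at least $cs^m$. The expected occupation density of $z+X$ at $v$, over all time, is $\vartheta^{-1}e^{-2\vartheta(z-v)^+}$. So the negative part contributes at most $K(1+|z|)^p\leq Ks^{m/2}$. This proves the claim for $\vartheta>0$.

For $\vartheta=0$, let $\Phi(v):=\int_0^vh$. This function is increasing. For $v\geq1$, $\Phi(v)$ has order $v^{m+1}$ and $-\Phi(-v)$ has order $v^{p+1}$. By It\^o's formula,
\begin{equation}\label{eq:Phi}
w_0(s,z)=2\sup_{\tau\leq s}\E_0\Phi(z+X(\tau))-2\Phi(z).
\end{equation}
Put $n=\max\{m,p\}$ and $a=\varepsilon s^\delta$, where $\varepsilon\in(0,1)$ and $s$ is so large that $a\geq1$. Note that $a\leq\sqrt s$. Let $|z|\leq a$, and stop when $X$ hits $-a$ or at time $s$, whichever comes first. Then $z+X(\tau)\geq-2a$. By the reflection principle,
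\[
\PP_0\Big(\min_{t\leq s}X(t)>-a,\ X(s)\geq2\sqrt s\Big)=\PP_0\big(2\sqrt s\leq X(s)\leq2\sqrt s+2a\big)\geq\frac{ca}{\sqrt s}.
\]
On this event $z+X(\tau)\geq\sqrt s$. Therefore
\[
w_0(s,z)\geq cas^{m/2}-Ka^{n+1}=as^{m/2}(c-K\varepsilon^n),
\]
with constants independent of $\varepsilon$. A small fixed $\varepsilon$ gives the claim. The bound on $z_0(s)$ follows because $w_0(s,-cs^\delta)>0$.

$(ii)$ If $m\geq p$, then $\delta=1/2$. The bound $h'(v)\leq K(1+v^+)^{m-1}$ gives $w_0(s,z)\leq Ks(z^++\sqrt s)^{m-1}$, which suffices.

Let $m<p$. By Lemma~\ref{lem:stopping} we may assume that $z\geq0$. For $0\leq u\leq s$, define
\[
F(u,v):=\E_0\big[(v+X(u))\,|v+X(u)|^m\big].
\]
This is odd in $v$, and $\partial_vF=(m+1)\E_0|v+X(u)|^m$. By Jensen's inequality, $F(u,v)\geq v^{m+1}$ for $v\geq0$. Also $|F(u,v)|\leq K(|v|^{m+1}+|v|s^{m/2})$ for all $v$. Choose $K_1$ with $\Phi(v)\leq K_1(1+v^{m+1})$ for $v\geq0$. Then $\Phi(v)-K_1F(u,v)\leq K_1$ for $v\geq0$. For $v<0$, Young's inequality and $m<p$ give
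\[
\Phi(v)-K_1F(u,v)\leq K-c|v|^{p+1}+K|v|^{m+1}+K|v|s^{m/2}\leq Ks^{\frac m2(1+\frac1p)}=Ks^{q(0)}.
\]
The process $F(s-t,z+X(t))$ is a $\PP_0$-martingale, and $\Phi(z)\geq0$. By \eqref{eq:Phi},
\[
w_0(s,z)\leq Ks^{q(0)}+2K_1F(s,z)\leq K\big(s^{q(0)}+z^{m+1}+zs^{m/2}\big).
\]
The claim follows because $\delta(m+1)\leq\delta+m/2=q(0)$.
\end{proof}

\section{Proofs in Section~\ref{sec:5}}
\begin{proof}[Proof of Lemma~\ref{lem:waiting}]
Write $\zeta=\zeta_L$ and $A(z):=\int_z^\infty g(v)\dd v$. Then $A(x)=0$, $A(\theta t_L)=\mu\Psi(L)$, and $|A''(z)|=|g'(z)|\leq K(1+|z|)^{p-1}$ for $z\neq0$. By \eqref{eq:moments}, both $\zeta$ and $\max_{t\leq\zeta}|X(t)|$ are $O(L)$ in every norm $\|\cdot\|_j$. It\^o's formula and optional stopping give
\[
\mu\,\E_\theta\int_0^\zeta g(x+X(t))\dd t=\E_\theta A(x+X(\zeta))+\frac12\E_\theta\int_0^\zeta g'(x+X(t))\dd t.
\]
The last term is $O(L^p)$. The variable $X(\zeta)-\theta t_L=\theta(\zeta-t_L)+B(\zeta)$ has mean zero and is $O(\sqrt L)$ in every norm $\|\cdot\|_j$. Taylor's formula at $x+\theta t_L$ and H\"older's inequality yield
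\[
\E_\theta A(x+X(\zeta))=A(x+\theta t_L)+O(L^{p-1}\cdot L)=\mu\Psi(L)+O(L^p).
\]
This proves the first estimate.

The second expectation exceeds the first by the contribution of the times $\zeta+u$, $u>0$. We have $\|g(x+X(\zeta+u))\|_2\leq K(L+u)^p$ and
\[
\PP_\theta\big(S_\theta(\zeta+u)\leq L\big)=\PP_\theta\big(S_\theta(u)\leq0\big)\leq e^{-\Delta^2u/8}.
\]
By the Cauchy--Schwarz inequality, the excess is at most $K\int_0^\infty(L+u)^pe^{-\Delta^2u/16}\dd u=O(L^p)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:parabola}]
Use the variable $\Delta=\vartheta-\theta$, which ranges over an interval $[\Delta_0,\Delta_1]\subset(0,\infty)$. With $\xi=\vartheta t-X(t)$, we have $S_\theta(t)=P(\Delta):=\Delta\xi-\Delta^2t/2$. For integers $1\leq j\leq L/2$, let
\[
D_j:=\{\Delta\in[\Delta_0,\Delta_1]:L-j\leq P(\Delta)\leq L-j+1\}.
\]
We claim that $D_j$ has measure at most $4\Delta_1/\sqrt L$. If $t\geq L/(2\Delta_1^2)$, this holds because the preimage under $P$ of any unit interval has measure at most $2\sqrt{2/t}$. If $t<L/(2\Delta_1^2)$, then on $D_j$
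\[
P'(\Delta)=\frac{P(\Delta)}\Delta-\frac{\Delta t}2\geq\frac L{4\Delta_1}.
\]
So $D_j$ lies on the increasing branch of $P$ and has measure at most $4\Delta_1/L$.

On $D_j$ we have $f(L-P)\leq je^{1-j}$. Outside these sets, $f(L-P)\leq KLe^{-L/2}$. Summing over $j$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:learner}]
For $k\geq1$, $\hat\gamma_k$ is Gaussian with mean $\gamma$ and variance $4/s_k$. For large $k$, on the event $\{|\hat\gamma_k-\gamma|\leq\gamma/2\}$ we have $\hat r_k=r(\hat\gamma_k)$. By \eqref{eq:Cr}, $C(\gamma,\cdot)$ is $C^2$ on $(-\infty,0)$, and $r(\cdot)$ is $C^1$. So on this event $|\hat r_k|\leq K$ and $C(\gamma,\hat r_k)-\lambda\leq K(\hat\gamma_k-\gamma)^2$. The complement has probability at most $2e^{-\gamma^2s_k/32}$, and there $|\hat r_k|\leq k$. Since $C(\gamma,\cdot)$ has polynomial growth,
\begin{equation}\label{eq:gap}
\E_\theta\big[C(\gamma,\hat r_k)-\lambda\big]\leq K2^{-k},\qquad\sup_k\E_\theta|\hat r_k|^j<\infty\quad\text{for every }j\geq1.
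\end{equation}

On $[s_k,s_{k+1})$, the state $Z=x+X+\YP$ is a Brownian motion with drift reflected at $\hat r_k$, and $\hat r_k\leq Z\leq x+X+I$. Each moment of $Z(t)$ is therefore bounded in $t$. Let
\[
U_r(z):=\frac1\mu\int_r^z\big(C(\gamma,v)-C(\gamma,r)\big)\dd v.
\]
Both $U_r(z)$ and $U_r'(z)$ have polynomial growth in $(r,z)$. By \eqref{eq:Cr}, $\frac12U_r''-\mu U_r'+h=C(\gamma,r)$, and $U_r'(r)=0$. For $s_k<t\leq s_{k+1}$, It\^o's formula gives
\[
\E_\theta\int_{s_k}^t\big(h(Z(u))-C(\gamma,\hat r_k)\big)\dd u=\E_\theta\big[U_{\hat r_k}(Z(s_k))-U_{\hat r_k}(Z(t-))\big]\leq K.
\]
Together with \eqref{eq:gap}, this shows that each of the $O(\log T)$ intervals contributes at most $K$ to $J_\theta(\YP,T)-\lambda T$. By Lemma~\ref{lem:ergodic}, the optimal cost is at least $\lambda T-K$. All the constants are locally uniform in $\theta<0$.
\end{proof}

\end{document}
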